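\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\T}{\mathsf{T}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\q}{\boldsymbol{q}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\wt}{\widetilde{\boldsymbol{w}}}

\title{Tracking Bounds for Online Stochastic Learners\\ by Centering at the Lag}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning rules with a constant step-size are able to follow a moving target. For mean-square contractive rules, Vlaski, Rizk and Sayed quantified this ability through two bounds, one for arbitrary drift and one for zero-mean drift. We obtain both from a single computation: after measuring the root-mean-square error from the lag of a noise-free learner, it suffices to expand one square. The original proof is already short, so the simplification is modest. It removes the tuned Jensen inequality and merges two recursions into one. The bounds come with explicit transients and slightly smaller drift terms. An example shows that the independence condition used in the original zero-mean argument cannot simply be omitted.
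\end{abstract}

\begin{IEEEkeywords}
Online learning, mean-square contraction, drifting target, lag error.
\end{IEEEkeywords}

\section{Problem Formulation}
An online learner maintains an estimate $\w_i\in\mathbb{R}^M$ and revises it whenever a new sample $\x_i$ arrives:
\begin{equation}\label{eq:map}
  \w_i=\mathcal{T}(\w_{i-1};\x_i),\qquad i\ge1.
\end{equation}
The standard example is a stochastic gradient step, $\mathcal{T}(w;x)=w-\mu\nabla Q(w;x)$, with loss $Q$ and step-size $\mu$. If the distribution of the samples changes, so does the point toward which the rule pulls its iterates. The following notion from~\cite{VRS} describes this pull without reference to a particular algorithm.

\begin{definition}[\textbf{Mean-square contraction}]\label{def:msc}
The rule~\eqref{eq:map} is mean-square contractive around the possibly random targets $\w_i^\infty$ if there are numbers $\gamma_i<1$ and $\delta_i$ such that its iterates obey, for every $i\ge1$:
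\begin{equation}\label{eq:msc}
  \E\|\w_i^\infty-\w_i\|^2\le\gamma_i\,\E\|\w_i^\infty-\w_{i-1}\|^2+\delta_i.
\end{equation}
\end{definition}

The quantity of interest is the error $\wt_i\triangleq\w_i^\infty-\w_i$. The main result of~\cite{VRS} bounds its second moment when the target moves, and our aim is a simpler proof of that result. The only outside fact we use in the proof is the triangle inequality for the norm $(\E\|\cdot\|^2)^{1/2}$.

\subsection{Related Works}
The closest work is~\cite{VRS} itself, whose proof is the simplest earlier one we know for the theorem in this generality. It handles arbitrary drift with a weighted Jensen inequality and zero-mean drift by canceling a cross-term. We keep its first step, relation~\eqref{eq:start} below, as well as this cancellation.

Our other ingredients also have precedents. Splitting the tracking error into lag and noise is classical in adaptive filtering~\cite{Widrow}. Wilson, Veeravalli and Nedi\'c control drift by the mean-square triangle inequality and study the fixed point of the resulting concave scalar map~\cite[Sec.~3.1 and Lemma~7]{WVN}. Their map includes the noise. We center at the fixed point of the \emph{noise-free} map, which solves a linear equation. For online gradient descent, this kind of lag is the exact worst-case asymptotic error~\cite[Thms.~3.1--3.2]{Madden}, and subtracting it is the usual way to solve the deterministic error recursion (see, e.g.,~\cite[Remark~3.1]{Syed}). Our observation is that the same centering, applied inside the square, gives both stochastic bounds of~\cite{VRS} with no loss in the constants. Related guarantees are available for proximal stochastic gradient methods~\cite{Cutler} and for the cumulative error of affine iterations~\cite{Khodadadian}.

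\section{Tracking Analysis}
\subsection{Drifting Targets}
We work under the conditions of~\cite{VRS}, except that the increments need not be independent of the previous target.

\begin{assumption}[\textbf{Drift}]\label{as:drift}
The increments $\q_i\triangleq\w_i^\infty-\w_{i-1}^\infty$ satisfy $\E\|\q_i\|^2\le\xi^2$ for some $\xi\ge0$ and all $i\ge1$.
\end{assumption}

\begin{assumption}[\textbf{Uniform constants}]\label{as:uniform}
There are $\Gamma\in[0,1)$ and $\Delta\ge0$ with $\gamma_i\le\Gamma$ and $\delta_i\le\Delta$ for all $i\ge1$. The initial error $\E\|\wt_0\|^2$ is finite.
\end{assumption}

We call the drift \emph{orthogonal} if $\E\wt_{i-1}^{\T}\q_i=0$ for all $i\ge1$. This covers the zero-mean case of~\cite{VRS}, in which $\E\q_i=0$ and $\q_i$ is independent of $\wt_{i-1}$. That independence is imposed in the sentence leading to~\cite[Eq.~(9)]{VRS}. It is not repeated in the statement of the theorem there, but Section~\ref{sec:spiral} shows that the zero-mean bound is false if it is dropped.

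Write $r_i\triangleq(\E\|\wt_i\|^2)^{1/2}$ and $\rho\triangleq\sqrt{\Gamma}$. Since $\w_i^\infty-\w_{i-1}=\wt_{i-1}+\q_i$, relation~\eqref{eq:msc} gives:
\begin{equation}\label{eq:start}
  r_i^2\le\rho^2\,\E\|\wt_{i-1}+\q_i\|^2+\Delta.
\end{equation}
The expectation is at most $(r_{i-1}+\xi)^2$ by the triangle inequality, and at most $r_{i-1}^2+\xi^2$ if the drift is orthogonal. Both outcomes have the form:
\begin{equation}\label{eq:centered}
  r_i^2\le\bigl(L+\rho\,(r_{i-1}-L)\bigr)^2+D,
\end{equation}
with $L$ and $D$ as listed below. The last column records the rate $\theta$ that we will obtain:
\begin{equation}\label{eq:table}
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|ccc}
  \text{drift} & L & D & \theta\\ \hline
  \text{arbitrary} & \rho\xi/(1-\rho) & \Delta & \rho\\
  \text{orthogonal} & 0 & \rho^2\xi^2+\Delta & \rho^2
\end{array}
\end{equation}
The \emph{lag} $L$ in the first row solves $L=\rho(L+\xi)$. It is the distance at which one contraction exactly makes up for one move of the target.

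\begin{theorem}[\textbf{Tracking performance}]\label{th:main}
Let the rule~\eqref{eq:map} be mean-square contractive, and let Assumptions~\ref{as:drift} and~\ref{as:uniform} hold. Then, for all $i\ge1$:
\begin{equation}\label{eq:general}
  \E\|\wt_i\|^2\le\Gamma^{\frac i2}r_0^2+\frac{\Gamma\xi^2}{(1-\sqrt\Gamma)^2}+\frac{\Delta}{1-\sqrt\Gamma}.
\end{equation}
If the drift is orthogonal, then:
\begin{equation}\label{eq:orthogonal}
  \E\|\wt_i\|^2\le\Gamma^{i}r_0^2+\frac{\Gamma\xi^2}{1-\Gamma}+\frac{\Delta}{1-\Gamma}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Both rows of~\eqref{eq:table} satisfy $\rho L=\theta L$ and $\rho^2\le\theta<1$. Put $t=r_{i-1}-L$ and expand~\eqref{eq:centered}:
\begin{align}
  r_i^2-L^2&\le2\rho Lt+\rho^2t^2+D\notag\\
  &\le\theta\,(2Lt+t^2)+D=\theta\,(r_{i-1}^2-L^2)+D.\label{eq:key}
\end{align}
With $B\triangleq L^2+D/(1-\theta)\ge0$, this reads $r_i^2-B\le\theta\,(r_{i-1}^2-B)$. Hence $r_i^2\le\theta^ir_0^2+B$, which is~\eqref{eq:general} for the first row and~\eqref{eq:orthogonal} for the second.
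\end{IEEEproof}

Replacing $\Gamma\xi^2$ by the upper bound $\xi^2$ yields both assertions of~\cite[Thm.~1]{VRS}, with $r_0^2$ as the constant in the $O(\cdot)$ terms.

\subsection{Comparison with the Original Argument}
The proof in~\cite{VRS} starts from the family of inequalities $\|a+b\|^2\le\|a\|^2/\alpha+\|b\|^2/(1-\alpha)$ and selects the weight $\alpha=\sqrt{\gamma_i}$. It derives a second recursion for zero-mean drift, bounds the time-varying coefficients of both, and iterates each. Here the plain triangle inequality replaces the weighted one, so there is no weight to choose, and one recursion serves both cases. The saving lies in the derivation: for arbitrary drift, \eqref{eq:key} is the same one-step estimate that the weight $\alpha=\rho$ produces from~\eqref{eq:start} when no factor is discarded.

Relation~\eqref{eq:key} also explains why there are two rates. The term linear in $t$ shrinks by $\sqrt\Gamma$, and the quadratic term shrinks by $\Gamma$. In general we use the slower rate for both, which is valid for either sign of $t$ because only the coefficient of $t^2$ is raised. For orthogonal drift the linear term is absent, and the faster rate survives.

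It is tempting to shorten the argument further by taking square roots term by term, which gives $r_i\le\rho(r_{i-1}+\xi)+\sqrt\Delta$. Already for $\xi=0$, however, this leads to the level $\Delta/(1-\rho)^2$, which is too large to imply~\eqref{eq:general}.

\section{Application to Learning Algorithms}
The same computation covers drift that is only partly biased.

\begin{corollary}[\textbf{Partly biased drift}]\label{cor:bias}
Under the conditions for~\eqref{eq:general}, suppose that $\q_i$ is independent of $\wt_{i-1}$ and that $\|\E\q_i\|\le b\le\xi$ for all $i\ge1$. Then:
\begin{equation}\label{eq:bias}
  \E\|\wt_i\|^2\le\rho^ir_0^2+\frac{\Gamma b^2}{(1-\rho)^2}+\frac{\Gamma(\xi^2-b^2)+\Delta}{1-\rho}.
\end{equation}
\end{corollary}

\begin{IEEEproof}
By independence, $\E\wt_{i-1}^{\T}\q_i=(\E\wt_{i-1})^{\T}\E\q_i\le b\,r_{i-1}$. The expectation in~\eqref{eq:start} is therefore at most $(r_{i-1}+b)^2+\xi^2-b^2$. Thus~\eqref{eq:centered} holds with $L=\rho b/(1-\rho)$ and $D=\Gamma(\xi^2-b^2)+\Delta$, and the proof of Theorem~\ref{th:main} applies with $\theta=\rho$.
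\end{IEEEproof}

Consider an algorithm with $\Gamma=1-2\mu\nu+O(\mu^2)$ and $\Delta=\mu^2\sigma^2$ for constants $\nu>0$ and $\sigma^2$. This is the form reported in~\cite[Sec.~III]{VRS} for the least-mean-square, diffusion and multitask diffusion algorithms. Then $1-\rho=\mu\nu+O(\mu^2)$, and for small step-sizes~\eqref{eq:bias} gives:
\begin{equation}
  \limsup_{i\to\infty}r_i^2\le\bigl(1+O(\mu)\bigr)\left(\frac{b^2}{\mu^2\nu^2}+\frac{\xi^2-b^2}{\mu\nu}+\frac{\mu\sigma^2}{\nu}\right).
\end{equation}
Under this independence condition, only the mean of the drift incurs a penalty of order $\mu^{-2}$.

\section{Illustrative Examples}
We close with a scalar learner whose error can be computed exactly. For $0<\rho<1$, let:
\begin{equation}\label{eq:smoother}
  \w_i=\rho\,\w_{i-1}+(1-\rho)\,\x_i,\qquad\w_0=\w_0^\infty.
\end{equation}
This is a gradient step of size $1-\rho$ on the loss $\frac12(w-x)^2$.

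\subsection{Orthogonal Drift}
Let $\x_i=\w_i^\infty+\boldsymbol{v}_i$, where all $\q_i$ and $\boldsymbol{v}_i$ are mutually independent and zero-mean, with variances $\xi^2$ and $\Delta/(1-\rho)^2$ respectively. Then $\wt_i=\rho(\wt_{i-1}+\q_i)-(1-\rho)\boldsymbol{v}_i$. Relation~\eqref{eq:msc} holds with equality for $\gamma_i=\Gamma=\rho^2$ and $\delta_i=\Delta$, and $r_i^2=\Gamma(r_{i-1}^2+\xi^2)+\Delta$. Hence $r_i^2$ converges to the steady-state level in~\eqref{eq:orthogonal}, which therefore cannot be lowered.

\subsection{Zero-Mean Drift Without Orthogonality}\label{sec:spiral}
We now construct increments that have zero mean and are independent of the previous target, yet cause the full lag. The construction uses the classical spiral of Theodorus. Let $z_0=(1,0)^{\T}$ and $z_i=z_{i-1}+u_i$, where $u_i$ is the unit vector $z_{i-1}/\|z_{i-1}\|$ rotated counterclockwise by a right angle. Then $\|z_i\|^2=i+1$. The angle between $u_i$ and $u_{i+1}$ equals that between $z_{i-1}$ and $z_i$, namely $\arctan(1/\sqrt i)$. It follows that $\|u_{i-k}-u_i\|\to0$ as $i\to\infty$ for each fixed $k$.

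Draw a single vector $\g\sim\mathcal{N}(0,I_2)$ and set $\x_i=\w_i^\infty=\g^{\T}z_i$. The increment $\q_i=\g^{\T}u_i$ is standard normal, so we may take $\xi=1$. It is independent of $\w_{i-1}^\infty$, because the two are jointly Gaussian with covariance $u_i^{\T}z_{i-1}=0$. The learner~\eqref{eq:smoother} obeys $\wt_i=\rho(\wt_{i-1}+\q_i)$, so~\eqref{eq:msc} holds with $\gamma_i=\Gamma=\rho^2$ and $\delta_i=\Delta=0$, and:
\begin{equation}
  r_i=\Bigl\|\sum_{k=0}^{i-1}\rho^{k+1}u_{i-k}\Bigr\|.
\end{equation}
Replacing every $u_{i-k}$ by $u_i$ changes this norm by at most $\sum_{k<i}\rho^{k+1}\|u_{i-k}-u_i\|$, which tends to zero by dominated convergence. Hence $r_i^2\to\Gamma/(1-\rho)^2$, and the drift term in~\eqref{eq:general} is attained in the limit.

For $\rho=3/4$ this limit is $9$, whereas the zero-mean level $(\xi^2+\Delta)/(1-\Gamma)$ of~\cite[Thm.~1]{VRS} is $16/7$. A zero mean and independence from the previous \emph{target} are therefore not enough for that bound. It needs a further hypothesis, such as the independence from the previous \emph{error} used in~\cite{VRS}, or the weaker orthogonality used here.

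\end{document}
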